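# The sharp solvability threshold of the streamline diffusion method for constrained optimal control, and a commuting correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scheme obtained by applying the streamline diffusion method separately to the state and co-state equations of a constrained, convection dominated control problem. Let $\alpha$ be the convexity modulus of the control cost, $\delta$ the stabilization parameter and $\varepsilon$ the diffusion. For linear elements we prove unique solvability when $\alpha>C\max\delta$. For constant convection and $\varepsilon\le ch$, this threshold is sharp on every sufficiently fine quasi-uniform mesh, within the class of uniformly convex control costs. For the usual tracking functional with $u\ge0$, on a uniform flow-aligned mesh with $\varepsilon\le h^3$ and $\alpha\le ch$, the scheme can have $3^{\lfloor c/h\rfloor}$ solutions. For Couette flow with $\varepsilon\le h^2$, uniqueness fails for a fixed $\alpha$ on arbitrarily fine meshes. The data in these examples depend on the mesh. We then analyze a residual based variant in which the cost is evaluated at the state corrected by its element residual. It is strongly consistent, is the optimality system of a convex problem, and is uniquely solvable for all $\alpha>0$. With elements of degree $k$ and variational discretization of the control, it has order $k+1/2$ for smooth solutions and $\varepsilon\le h$.

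## 1. Introduction

Control problems for convection dominated equations require stabilized discretizations of both the state and the co-state. We consider the problem

$$\min_{u\in K}\{g(y)+j(u)\}\tag{1.1}$$

subject to

$$-\varepsilon\Delta y+b\cdot\nabla y+ay=f+Bu\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\tag{1.2}$$

where $g$ is convex and $j$ is uniformly convex with modulus $\alpha$. The main example is $K=\{u\ge0\}$, $B=I$ and

$$g(y)=\tfrac12\|y-y_0\|^2,\qquad j(u)=\tfrac\alpha2\|u-u_0\|^2.\tag{1.3}$$

For the streamline diffusion (SUPG) method [5], optimization and discretization do not commute. Collis and Heinkenschloss [6] showed that discretizing first gives a co-state equation that is not strongly consistent. Optimizing first gives a strongly consistent but nonsymmetric system, with better convergence properties. The second approach is studied or used in [1, 10, 19], among others. Commutation can be obtained with local projection, edge stabilization or discontinuous Galerkin methods [3, 4, 12, 14], which need wider stencils or more unknowns.

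Yan and Zhou [18] pointed out that, with control constraints, even the solvability of the optimize-then-discretize scheme needs a proof. They proved existence and uniqueness for small $\delta$, by a contraction argument that requires $\delta\le c\alpha^2$. They also proposed, as future work, a streamline diffusion scheme derived from a discrete control problem. Since $\alpha$ is usually small, their condition is severe. To our knowledge it was not known whether any such condition is needed.

We determine the correct condition for linear elements. In the counterexamples, $B=I$, the controls are piecewise constant, and the data depend on the mesh.

- On any shape-regular mesh, the scheme is uniquely solvable if $\alpha>C\max\delta$ (Theorem 3.2).
- For constant $b\neq0$ and $\varepsilon\le ch$, this is sharp on **every** polytope and **every** sufficiently fine quasi-uniform mesh. If $\alpha\le ch$, adding a bounded convex term of rank one to the cost (1.3) can produce a continuum of solutions or, without constraints, no solution (Theorem 4.2).
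- The threshold cannot be lowered for (1.3) itself. On a uniform flow-aligned mesh with $\varepsilon\le h^3$ and $\alpha\le ch$, the constraint $u\ge0$ can produce exponentially many solutions (Theorem 4.5). The same scheme without the constraint is uniquely solvable for every $\alpha>0$.
- Near a no-slip wall the usual $\delta$ need not be small. For Couette flow and $\varepsilon\le h^2$, uniqueness fails for a fixed $\alpha$, however small $h$ is (Theorem 4.6).

We then remove the restriction with a residual based scheme for which optimization and discretization commute (Theorems 5.2 and 6.2).

Several ingredients are known. The monotonicity argument in Theorem 3.2 follows work on mismatched adjoints [15, 16]. The link between negative minors and nonuniqueness is classical for complementarity problems [7]. The corrected scheme uses the stabilization of [9] and the subscale model of [13]. Its closest predecessors are the stabilized Lagrangian of Dedè and Quarteroni [8] and the adjoint consistency analysis of Hicken et al. [11]; see Remark 5.3.

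Section 2 describes the scheme. Section 3 proves solvability above the threshold, and Section 4 proves failure below it. Section 5 introduces the corrected scheme, and Section 6 gives its a priori error estimates. Section 7 discusses what remains open.

## 2. The optimize-then-discretize streamline diffusion scheme

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz polytope. Let $\varepsilon,a>0$ be constants, $f\in L^2(\Omega)$, and $b\in W^{1,\infty}(\Omega)^d$ with $\operatorname{div}b=0$. Let $U=L^2(\Omega_U)$, let $K\subset U$ be closed and convex, and let $B:U\to L^2(\Omega)$ be bounded and linear. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for all $L^2$ products and norms.

We assume that $g$ is convex, $g'$ is $\Lambda$-Lipschitz, $j-\frac\alpha2\|\cdot\|^2$ is convex with $\alpha>0$, and $j'$ is Lipschitz. Put

$$Lv=-\varepsilon\Delta v+b\cdot\nabla v+av,\qquad L^*v=-\varepsilon\Delta v-b\cdot\nabla v+av,$$
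$$A(v,w)=\varepsilon(\nabla v,\nabla w)+(b\cdot\nabla v+av,w).$$

The unique solution of (1.1)–(1.2) is characterized by $y,p\in H_0^1(\Omega)$, $u\in K$ and

$$Ly=f+Bu,\qquad L^*p=g'(y),\qquad (j'(u)+B^*p,v-u)\ge0\quad\forall v\in K.\tag{2.1}$$

Let $\mathcal T_h$ be a shape-regular simplicial mesh with element diameters $h_\tau$. Let $Y^h\subset H^1_0(\Omega)$ be the Lagrange space of degree $k$. We write $I_h$ for nodal interpolation and $\Pi$ for the projection onto piecewise constants. Differential operators act elementwise on $Y^h$. Let $U^h\subset U$ be a closed subspace with $K^h=K\cap U^h\ne\emptyset$. The choice $U^h=U$ is variational discretization.

The piecewise constant parameter $\delta$ satisfies the usual conditions

$$c_\delta\le\delta_\tau\Big(a+\frac{\|b\|_{\infty,\tau}}{h_\tau}+\frac{\varepsilon}{h_\tau^2}\Big)\le C_\delta,\qquad \delta_\tau\Big(a+\frac{C_I^2\varepsilon}{h_\tau^2}\Big)\le\frac12.\tag{2.2}$$

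Here $\|\Delta v\|_\tau\le C_Ih_\tau^{-1}\|\nabla v\|_\tau$ on $Y^h$, with $C_I=0$ for $k=1$. Generic constants $c,C>0$ may depend on $\Omega,a,b,k,c_\delta,C_\delta$ and the mesh regularity, but never on $h,\varepsilon,\alpha$.

**In Sections 2–4 we take $k=1$.** Define

$$A^s_h(v,w)=\varepsilon(\nabla v,\nabla w)+(b\cdot\nabla v+av,\,w+\delta b\cdot\nabla w),$$
$$A^a_h(v,w)=\varepsilon(\nabla v,\nabla w)+(-b\cdot\nabla v+av,\,w-\delta b\cdot\nabla w),$$
$$\|v\|_{SD}^2=\varepsilon\|\nabla v\|^2+a\|v\|^2+\|\delta^{1/2}b\cdot\nabla v\|^2.$$

For $w=v$ the two forms equal $\|v\|_{SD}^2\pm a(\delta v,b\cdot\nabla v)\ge\frac12\|v\|_{SD}^2$. Hence we may define $S_h,T_h:L^2(\Omega)\to Y^h$ by

$$A_h^s(S_hF,w)=(F,w+\delta b\cdot\nabla w),\qquad A_h^a(T_hz,w)=(z,w-\delta b\cdot\nabla w)\quad\forall w\in Y^h.$$

The scheme of [18] seeks $u_h\in K^h$ such that

$$y_h=S_h(f+Bu_h),\quad p_h=T_hg'(y_h),\quad (j'(u_h)+B^*p_h,v-u_h)\ge0\quad\forall v\in K^h.\tag{2.3}$$

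## 3. Existence and uniqueness above the threshold

**Lemma 3.1.** *We have $\|S_hF\|_{SD},\|T_hF\|_{SD}\le4a^{-1/2}\|F\|$ and, as operators on $L^2(\Omega)$,*

$$\|S_h-T_h^*\|\le40(\delta_{\max}/a)^{1/2}.\tag{3.1}$$

*Proof.* The first bounds follow from coercivity and $\|w\pm\delta b\cdot\nabla w\|\le2a^{-1/2}\|w\|_{SD}$. Let $y=S_hF$ and $p=T_hz$. Test each equation with the other solution and subtract. The terms $A(y,p)$ and $(\delta b\cdot\nabla y,b\cdot\nabla p)$ cancel, leaving

$$(F,p)-(z,y)=(\delta(ay-F),b\cdot\nabla p)+(\delta(ap-z),b\cdot\nabla y).$$

Each term on the right is bounded by $20(\delta_{\max}/a)^{1/2}\|F\|\|z\|$. ∎

**Theorem 3.2.** *If $\alpha>400\Lambda\|B\|^2\delta_{\max}/a$, then (2.3) has exactly one solution.*

*Proof.* The conjugate $g^*$ is $1/\Lambda$-strongly convex [2]. With $\iota$ denoting the indicator functional,

$$\Psi(u,z)=j(u)-\tfrac\alpha2\|u\|^2+\iota_{K^h}(u)+g^*(z)-\tfrac1{2\Lambda}\|z\|^2$$

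is therefore proper, convex and lower semicontinuous on $U^h\times L^2(\Omega)$. Define the bounded operator $\mathcal A$ by

$$(\mathcal A(u,z),(v,w))=(\alpha u+B^*T_hz,v)+(\Lambda^{-1}z-S_hBu,w).$$

With $z=g'(y_h)$, the scheme is equivalent to $(0,S_hf)\in(\mathcal A+\partial\Psi)(u_h,z)$. Moreover,

$$(\mathcal A(u,z),(u,z))\ge\alpha\|u\|^2+\Lambda^{-1}\|z\|^2-\|B\|\,\|S_h-T_h^*\|\,\|u\|\|z\|.$$

By (3.1) and the hypothesis, $\mathcal A$ is coercive. Thus $\mathcal A+\partial\Psi$ is maximal monotone and strongly monotone, and it takes every value exactly once [2]. ∎

We shall also use the following identities. Suppose $\operatorname{div}(\delta b)=0$ in the sense of distributions. Then $(\delta b,\nabla(vw))=0$ for $v,w\in Y^h$, so $A_h^a(v,w)=A_h^s(w,v)$. For $y=S_hF$ and $p=T_hy$ it follows that

$$(F,p+\delta b\cdot\nabla p)=A^s_h(y,p)=(y,y-\delta b\cdot\nabla y)=\|y\|^2.\tag{3.2}$$

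**Remark 3.3.** Let $b$ and $\delta$ be constant, $B=I$ and $K=U$, and use (1.3) with piecewise constant controls on $\mathcal T_h$. Then (2.3) is uniquely solvable for every $\alpha>0$. Indeed, a solution of the homogeneous system has $\alpha u=-\Pi p$, and $(\Pi p,b\cdot\nabla p)=(p,b\cdot\nabla p)=0$. Hence (3.2) gives $\|y\|^2+\alpha\|u\|^2=0$.

## 4. Nonuniqueness below the threshold

In this section $\Omega_U=\Omega$, $B=I$, and $U^h$ consists of the piecewise constants on $\mathcal T_h$. For $K=\{u\ge0\}$, the inequality in (2.3) says that $u_h$ and $\Pi(j'(u_h)+p_h)$ are nonnegative and have product zero.

### 4.1. Arbitrary quasi-uniform meshes

The discrete co-state has a boundary layer. We use it to build a direction in which $T_hS_h$ is negative.

**Lemma 4.1.** *Let $b\ne0$ be constant and the meshes quasi-uniform. There is $c_0>0$ such that, for $h\le c_0$ and $\varepsilon\le c_0h$, some $u_*\in U^h$ satisfies*

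$$\|u_*\|^2\le C/h,\qquad\|S_hu_*\|\le C,\qquad(T_hS_hu_*,u_*)\le-1.$$

*Proof.* Here $\delta\simeq h$. Choose coordinates $x=(x_1,x')$ with $b=|b|e_1$. A generic segment crossing $\Omega$ in direction $b$ ends in the interiors of two transversal facets. So $\Omega$ contains a tube

$$Z=\{x:\ x'\in\omega,\ \ell_-(x')<x_1<\ell_+(x')\},$$

where $\omega$ is a ball, $\ell_\pm$ are affine, and both ends lie on $\partial\Omega$. Fix $0\ne\eta\in C_c^\infty(\omega)$ with $0\le\eta\le1$.

Let $\rho=Mh\le1$, with $M\ge1$ to be chosen, and $\chi_\pm=\exp(-|x_1-\ell_\pm|/\rho)$. Define on $Z$, and extend by zero,

$$\varphi=\eta e^{-ax_1/|b|},\qquad\vartheta=\eta(\chi_-+\chi_+),\qquad\psi=\eta(\chi_--\chi_+).$$

Fix $v\in C_c^\infty(Z)$ with $(v,\varphi)=1$. Set $p=T_hv$ and $X^2=\rho^{-1}(\vartheta p,p)$. Lemma 3.1 gives

$$\|p\|+\varepsilon^{1/2}\|\nabla p\|+h^{1/2}\|\partial_1p\|\le C.$$

Until $M$ is fixed, all constants are independent of $M$.

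*Step 1: bounds for $X$.* The function $q=\varphi(1-\chi_-)(1-\chi_+)$ vanishes on $\partial\Omega$ and satisfies

$$\|\nabla q\|\le C\rho^{-1/2},\qquad|q|_{H^2}\le C\rho^{-3/2},\qquad|b\cdot\nabla q+aq|\le C\vartheta/\rho.$$

Let $r=-b\cdot\nabla p+ap-v$, so that $\|r\|\le Ch^{-1/2}$. Testing the equation for $p$ with $q_h=I_hq$ gives

$$|(r,q)|=|(r,q-q_h+\delta b\cdot\nabla q_h)-\varepsilon(\nabla p,\nabla q_h)|\le CM^{-1/2}.$$

Since $\int\vartheta\le C\rho$, integration by parts yields

$$(v,q)=(p,b\cdot\nabla q+aq)-(r,q)\le CX+CM^{-1/2}.$$

The left side tends to $1$ as $\rho\to0$. Hence $X\ge c_1>0$ for large $M$ and small $\rho$. In the other direction, $p^2\le|x_1-\ell_\pm|\int_{\ell_-}^{\ell_+}|\partial_1p|^2dx_1$ on $Z$. Therefore $X^2\le C\rho\|\partial_1p\|^2\le CM$.

*Step 2: a small function that detects the layer.* Let $w=I_h(\psi p)\in Y^h$. We have $|\nabla\psi|+|\nabla\vartheta|\le C(\vartheta+\rho)/\rho$. As $h\le\rho$, the function $\vartheta+\rho$ varies by a bounded factor on each element. Subtracting a constant from $\psi$ on each element, we obtain

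$$\|\psi p-w\|^2\le Ch^2\sum_\tau\|\nabla\psi\|_{\infty,\tau}^2\|p\|_\tau^2\le Ch^2(X^2/\rho+1).$$

Since $\partial_1\psi=-\vartheta/\rho$,

$$(b\cdot\nabla w,p)=-\tfrac{|b|}2X^2+(\psi p-w,b\cdot\nabla p)\le-\tfrac{|b|}2X^2+C(M^{-1/2}X+h^{1/2}).$$

Now fix $M$ large and take $h$ small. Using $\|\psi p\|^2\le2\rho X^2$ and an inverse inequality, we find

$$(b\cdot\nabla w,p)\le-c_2<0,\qquad\|w\|\le Ch^{1/2},\qquad\|\nabla w\|\le Ch^{-1/2}.\tag{4.1}$$

*Step 3: the control.* For $\phi\in Y^h$ let $u(\phi)=b\cdot\nabla\phi+a\Pi\phi\in U^h$. Then

$$A_h^s(S_hu(\phi)-\phi,\xi)=-\varepsilon(\nabla\phi,\nabla\xi)+a(\Pi\phi-\phi,\xi+\delta b\cdot\nabla\xi)\quad\forall\xi\in Y^h,$$

so $\|S_hu(\phi)-\phi\|\le C(\varepsilon^{1/2}+h)\|\nabla\phi\|$.

Put $u_*=u(I_hv+tw)$ with $t\ge1$, and $\sigma=h^{1/2}+(\varepsilon/h)^{1/2}$. By (4.1) and (3.1),

$$\|u_*\|\le Cth^{-1/2},\qquad\|S_hu_*-v\|\le Ct\sigma,\qquad\|T_h^*u_*\|\le Ct.$$

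Consequently,

$$(T_hS_hu_*,u_*)=(p,u_*)+(S_hu_*-v,T_h^*u_*)\le C_1-c_2t+Ct^2\sigma.$$

Fix $t$ with $c_2t\ge C_1+2$. Then choose $c_0$ so small that $Ct^2\sigma\le1$. ∎

**Theorem 4.2.** *Under the assumptions of Lemma 4.1 there is $c>0$ with the following property. For each $0<\alpha\le ch$ there is $\phi\in U^h$, $\|\phi\|\le C$, such that for*

$$f=-1,\qquad g(y)=\tfrac12\|y\|^2,\qquad j(u)=\tfrac\alpha2\|u-1\|^2+\tfrac12(\phi,u-1)^2$$

*the following hold.*

1. *For $K=\{u\ge0\}$, the exact solution is $(y,p,u)=(0,0,1)$, while (2.3) has a continuum of solutions.*
2. *For $K=U$, the scheme has no solution after a suitable linear term is added to $j$.*

*Proof.* Choose $c$ so that $\alpha\|u_*\|^2\le\frac12$. Then $V=-\alpha u_*-\Pi T_hS_hu_*$ satisfies $(V,u_*)\ge\frac12$ and $\|V\|\le C$. Set $\phi=V/(V,u_*)^{1/2}$. The map

$$u\mapsto\alpha u+(\phi,u)\phi+\Pi T_hS_hu$$

on $U^h$ annihilates $u_*$. Thus $u_h=1+su_*$ solves (2.3) for all small $|s|$. The map is also not surjective, which proves the second claim. ∎

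Theorems 3.2 and 4.2 concern the class of functionals treated in [18]. Together they show that, in the setting of Lemma 4.1, the threshold for this class is exactly of order $h$.

### 4.2. The tracking functional on the uniform mesh

Let $\Omega=(0,1)^2$ and $h=1/N$. The *uniform mesh* is obtained by cutting each grid square along its diagonal of positive slope. Take $b=(1,0)$ and $\delta=\theta h$ with a fixed $\theta\ge\frac13$. This includes the classical value $h/2$ and the value $h_\tau$ used in [18]. Constants may depend on $\theta$.

For $w\in Y^h$ let $w_n=(w(nh,lh))_{l=1}^{N-1}$ be its $n$-th column of nodal values. Let $E$ be the shift $(E\xi)_l=\xi_{l+1}$ on $\mathbb R^{N-1}$, with $\xi_N=0$. With $\nu=2+6\theta\ge4$, define

$$G_1=\tfrac16(\nu+E),\qquad G_0=\tfrac16(4-\nu+E^T),\qquad W=G_0+G_1,$$
$$\Phi_n(w)=G_1w_{n+1}+G_0w_n.$$

Note that $hW$ is the one-dimensional mass matrix. Integration over the two triangles adjacent to each horizontal edge gives

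$$(\partial_1v,w+\delta\partial_1w)=h\sum_{n=0}^{N-1}(v_{n+1}-v_n)\cdot\Phi_n(w),\qquad\|\partial_1w\|^2=\sum_n|w_{n+1}-w_n|^2.\tag{4.2}$$

The matrices $R=-G_1^{-1}G_0$ and $\tilde R=-G_1^{-T}G_0^T$ have norm at most $r=(\nu-3)/(\nu-1)<1$.

Let $\tau_{il}$ be the triangle with vertices $h(i,l-1)$, $h(i,l)$, $h(i+1,l)$, and let $u_{i,\xi}=\sum_l\xi_l1_{\tau_{il}}$. Put

$$P_i^0=\tfrac13\big[(I+E^T)(I-R^i)+I-R^{i+1}\big],\qquad P_i^1=P_i^0+\theta(R^i-R^{i+1}),$$
$$\Gamma_{i'i}=P^0_{i'}W^{-1}(P^1_i)^T,\qquad\gamma=\int_0^1e^{-2as}\,ds.$$

**Lemma 4.3.** *Fix $i_0$. Let $N>i_0+1$ and $\sigma=h^{1/2}+\varepsilon^{1/2}/h\le1$. For $i,i'\le i_0$,*

$$\Big|(T_hS_hu_{i,\xi},u_{i',\xi'})-\tfrac{\gamma h^3}4\,\xi'\cdot\Gamma_{i'i}\xi\Big|\le C(i_0)\,\sigma h^3|\xi||\xi'|.$$

*Proof.* Write $u=u_{i,\xi}$. For $\beta=0,1$ let $y^\beta\in Y^h$ solve $A_h^s(y^\beta,w)=(u,w+\beta\delta\partial_1w)$ for all $w\in Y^h$. Since $A^a_h$ is the transpose of $A^s_h$,

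$$S_hu=y^1,\qquad T_h^*u=y^0-\delta\partial_1y^0.$$

The recursion $w_0=0$, $w_{n+1}=G_1^{-1}(\Phi_n-G_0w_n)$ expresses $w_1,\dots,w_{i+1}$ through $\Phi_0,\dots,\Phi_i$. Hence

$$(u,w+\beta\delta\partial_1w)=h^2\sum_{n=0}^id_n\cdot\Phi_n(w),\qquad|d_n|\le C|\xi|.$$

For any vector $e$, the columns $w_n=(I-R^n)e$, $n\le i+1$, give $\Phi_n=We$. They make the left side equal to $\frac{h^2}2\xi\cdot P_i^\beta e$. Therefore

$$D:=\sum_nd_n=\tfrac12W^{-1}(P_i^\beta)^T\xi.$$

Identify $D$ with the piecewise linear function of $x_2$ that has these nodal values and vanishes at $0$ and $1$. Set $Y^\beta=he^{-ax_1}D(x_2)$. Define $\hat y\in Y^h$ by

$$\hat y_n=h(e^{-anh}D+\lambda_n+\mu_n),\qquad\lambda_n=-\sum_{n\le m\le i}d_m,$$

with $\mu_0=0$ and $\mu_n=-e^{-a}\tilde R^{N-n}D$ for $n\ge1$. Then

$$\|Y^\beta\|\le Ch^{3/2}|\xi|,\qquad\|\hat y-Y^\beta\|+h\|\partial_1\hat y\|\le Ch^2|\xi|.\tag{4.3}$$

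Insert $v=\hat y$ in (4.2). Its three parts contribute as follows.

- The part $\lambda_n$ contributes exactly $(u,w+\beta\delta\partial_1w)$.
- For the part $\mu_n$, the coefficient of $w_n$ is $h^2[G_1^T(\mu_n-\mu_{n-1})+G_0^T(\mu_{n+1}-\mu_n)]$. It vanishes for $n\ge2$ and is $O(h^2r^N|\xi|)$ for $n=1$.
- The exponential part contributes $-a(Y^\beta,w)+O(h^{5/2}|\xi|\|\partial_1w\|)$. This follows from $\Phi_n=Ww_n+G_1(w_{n+1}-w_n)$ and $hD\cdot Ww_n=\int_0^1D\,w(nh,\cdot)\,dx_2$.

Add the reaction term, and bound the diffusion term by an inverse inequality. With (4.3) this gives

$$|A_h^s(\hat y-y^\beta,w)|\le C\sigma h^{3/2}|\xi|\,\|w\|_{SD}.$$

Coercivity and (4.3) now imply

$$\|S_hu-Y^1\|+\|T_h^*u-Y^0\|\le C\sigma h^{3/2}|\xi|.$$

The product of $Y^1$ for $(i,\xi)$ with $Y^0$ for $(i',\xi')$ equals $\frac{\gamma h^3}4\xi'\cdot\Gamma_{i'i}\xi$, which proves the lemma. ∎

**Lemma 4.4.** *There are $i=i(\theta)$, $\kappa\in(0,1)$ and a $2\times2$ matrix $Q$ with positive entries and $\det Q<0$ such that the blocks $Q^{l'l}=\big((\Gamma_{n'n})_{l'l}\big)_{n',n\in\{i,i+1\}}$ satisfy*

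$$|Q^{l'l}|\le C\kappa^{|l-l'|}\ \text{ for all }l,l',\qquad|Q^{ll}-Q|\le C\kappa^{N/4}\ \text{ for }N/4\le l\le3N/4.$$

*Proof.* For fixed $i$, expand $G_1^{-1}$ and $W^{-1}$ in Neumann series. Each $\Gamma_{n'n}$ becomes a sum of words in $E,E^T$. The words of length at least $s$ have total absolute coefficient at most $C\kappa^s$. This proves both bounds, with $Q$ obtained by replacing $E$ by the shift on $\mathbb Z$.

On $\mathbb Z$ the matrices become functions of $\zeta$ on the unit circle:

$$R=\frac{\nu-4-\bar\zeta}{\nu+\zeta},\qquad P_n^\beta=P_\infty-c^\beta R^n,\qquad P_\infty=\frac{2+\bar\zeta}3,$$
$$c^0=\frac{1+\bar\zeta+R}3,\qquad c^1=c^0-\theta(1-R).$$

The entries of $Q$ are the real numbers $\langle P^0_{n'},P^1_n\rangle$, where $\langle F,G\rangle$ is the mean of $F\bar G/W$ over the circle. As $i\to\infty$ they all tend to $\langle P_\infty,P_\infty\rangle>0$.

Let $\Delta^\beta=P^\beta_{i+1}-P_i^\beta=c^\beta(1-R)R^i$. Subtracting rows and columns gives

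$$\det Q=\langle P_i^0,P_i^1\rangle\langle\Delta^0,\Delta^1\rangle-\langle P_i^0,\Delta^1\rangle\langle\Delta^0,P_i^1\rangle.$$

The function $|R|$ attains its maximum $r$ only at $\zeta=-1$. So the densities $|R|^{2i}/\|R^i\|_{L^2}^2$ concentrate there, and $\|R^i\|_{L^1}=o(\|R^i\|_{L^2})$. At $\zeta=-1$,

$$R=r,\qquad W=\tfrac13,\qquad c^0=\frac r3>0,\qquad c^1=-\frac1{3(\nu-1)}<0.$$

Hence

$$\frac{\det Q}{\|R^i\|^2_{L^2}}\longrightarrow3(1-r)^2\langle P_\infty,P_\infty\rangle\,c^0(-1)\,c^1(-1)<0.$$

Any sufficiently large $i$ therefore works. ∎

**Theorem 4.5.** *In the setting of this subsection let $K=\{u\ge0\}$. There is $c=c(a,\theta)>0$ such that, for $0<\alpha\le ch$, there are piecewise constant $f,u_0$ for which the scheme (2.3) with (1.3) and $y_0=0$ has at least*

$$3^m\ \text{ solutions},\qquad m=\Big\lfloor\frac{c}{h+\varepsilon h^{-2}}\Big\rfloor.$$

*For these data the exact solution lies in $Y^h\times Y^h\times K^h$.*

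*Proof.* If $m=0$, take zero data. Otherwise $h\le c$, $m\le cN$ and $\sigma^2m\le2c$.

Fix a large integer $s$. For small $c$ we can choose $m$ rows $l\in[N/4,3N/4]$ at mutual distance at least $s$. Let $\mathcal I$ consist of the $2m$ triangles $\tau_{il},\tau_{i+1,l}$ in these rows, with $i$ from Lemma 4.4. For $\xi\in\mathbb R^{\mathcal I}$ let $u_\xi$ be the corresponding control, zero outside $\mathcal I$.

Write the means of $\alpha u_\xi+T_hS_hu_\xi$ on $\mathcal I$ as $\frac{\gamma h}2H\xi$. By Lemmas 4.3 and 4.4, in the maximum row sum norm,

$$\|H-\operatorname{diag}(Q,\dots,Q)\|_\infty\le C\big(\alpha/h+\sigma m^{1/2}+\kappa^s+\kappa^{N/4}\big).\tag{4.4}$$

The right side is as small as we wish if we choose first $s$ and then $c$.

Consider the complementarity problem

$$\xi\ge0,\qquad H(\xi-\mathbf 1)\ge0,\qquad\xi\cdot H(\xi-\mathbf 1)=0.\tag{4.5}$$

For the single block $Q$ it has the three solutions

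$$(1,1),\qquad(1+Q_{12}/Q_{11},\,0),\qquad(0,\,1+Q_{21}/Q_{22}).$$

The slacks at the zero components are $-\det Q/Q_{11}>0$ and $-\det Q/Q_{22}>0$. The block diagonal problem thus has $3^m$ strictly complementary solutions with distinct supports.

For each support $J$, solve $H_{JJ}\xi_J=(H\mathbf 1)_J$ and put $\xi=0$ off $J$. The inverses of the unperturbed submatrices are bounded in $\|\cdot\|_\infty$ in terms of $Q$ alone. By (4.4), all strict inequalities persist, so (4.5) has at least $3^m$ solutions.

Finally take $f=-u_{\mathbf 1}$, with $u_0=1$ on $\mathcal I$ and $u_0=-t$ elsewhere. For $u_h=u_\xi$, the conditions of (2.3) on $\mathcal I$ are exactly (4.5). Outside $\mathcal I$ they read $\alpha t+\Pi p_h\ge0$, which holds for all $3^m$ candidates when $t$ is large. The solution of (2.1) is $(0,0,u_{\mathbf 1})$. ∎

By Remark 3.3, this failure is caused by the constraint. Since the exact solution is itself discrete, no bound by best approximation errors can hold for all solutions of the scheme.

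### 4.3. A flow with a no-slip wall

**Theorem 4.6.** *Use the uniform mesh with $N\ge4$. Let $b=(x_2,0)$, $a=1$, $\varepsilon\le h^2$, $\delta_\tau=h/(2\|b\|_{\infty,\tau})$ and $K=\{u\ge0\}$. There is an absolute constant $\alpha_0>0$ such that, for each $0<\alpha<\alpha_0$, the scheme (2.3) with (1.3) and $f=y_0=0$ has at least two solutions for some quadratic polynomial $u_0$.*

*Proof.* On the row $lh<x_2<(l+1)h$ we have $\delta=1/(2l+2)$. Hence (2.2) holds and $\operatorname{div}(\delta b)=0$.

Let $\tau$ have the vertices $(1-h,2h)$, $(1,2h)$, $(1,3h)$. Only the first is interior; let $\phi$ be its basis function. The means of $\phi$ and $\delta b\cdot\nabla\phi$ on $\tau$ are $\frac13$ and $-\frac7{18}$. Thus

$$(1_\tau,w)=-6\,(1_\tau,w+\delta b\cdot\nabla w)\qquad\forall w\in Y^h.$$

With $y=S_h1_\tau$ and $p=T_hy$, identity (3.2) gives $(1_\tau,p)=-6\|y\|^2$. On the support of $\phi$ we have $|b|\le3h$, so inverse inequalities give

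$$|\tau|/18=|A_h^s(y,\phi)|\le Ch\|y\|.$$

Therefore $\lambda:=-\Pi p|_\tau\ge\alpha_0$ for an absolute constant $\alpha_0>0$.

Let $x_\tau$ be the barycenter of $\tau$ and $m_2$ the mean of $|x-x_\tau|^2$ on $\tau$. Put $u_0=m_2-s-|x-x_\tau|^2$ with $s>0$. All elements are congruent, so

$$\Pi u_0|_{\tau'}=-s-|x_{\tau'}-x_\tau|^2<0.$$

Hence $u_h=0$ solves the scheme. Now let $u_h=t1_\tau$ with $t=\alpha s/(\lambda-\alpha)>0$. The mean of $\alpha(u_h-u_0)+tp$ vanishes on $\tau$. On every other element it tends to $\alpha|x_{\tau'}-x_\tau|^2>0$ as $s\to0$. For small $s$ this is a second solution. ∎

## 5. A streamline diffusion scheme derived from a discrete control problem

We return to the general setting of Section 2, with any degree $k\ge1$. Given $F\in L^2(\Omega)$, let $y_h\in Y^h$ solve

$$A(y_h,w)+(\delta(Ly_h-F),-L^*w)=(F,w)\qquad\forall w\in Y^h.\tag{5.1}$$

This is the streamline diffusion method with the weight $b\cdot\nabla w$ replaced by $-L^*w$, as in [9]. Define the corrected state

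$$\tilde S_hF=y_h+\delta(F-Ly_h).$$

The discrete control problem is

$$\min_{u_h\in K^h}J_h(u_h),\qquad J_h(v)=g\big(\tilde S_h(f+Bv)\big)+j(v).\tag{5.2}$$

The same construction for the equation $L^*p=z$ gives $p_h\in Y^h$ and $\tilde T_hz$:

$$A(q,p_h)+(\delta(L^*p_h-z),-Lq)=(z,q)\quad\forall q\in Y^h,\qquad\tilde T_hz=p_h+\delta(z-L^*p_h).\tag{5.3}$$

**Lemma 5.1.** *Problems (5.1) and (5.3) are uniquely solvable, and $\tilde T_h=\tilde S_h^*$. Moreover,*

$$\|y_h\|_{SD}+\|\tilde S_hF\|\le C\|F\|,\qquad\delta_{\min}\|F\|\le C\|\tilde S_hF\|,\tag{5.4}$$

*and likewise for (5.3).*

*Proof.* On $Y^h\times L^2(\Omega)$ define

$$\mathcal B((v,v'),(w,w'))=A(v,w)+(v',L^*w)+(Lv,w')+(\delta^{-1}v',w'),$$
$$|||(v,v')|||^2=\varepsilon\|\nabla v\|^2+a\|v\|^2+\|\delta^{-1/2}v'\|^2.$$

By (2.2) and the Cauchy–Schwarz inequality,

$$\|\delta^{1/2}(-\varepsilon\Delta v+av)\|^2\le\tfrac12\big(\varepsilon\|\nabla v\|^2+a\|v\|^2\big)\qquad\forall v\in Y^h.\tag{5.5}$$

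Since $L+L^*=2(-\varepsilon\Delta+a)$, the form $\mathcal B$ is coercive with constant $1-2^{-1/2}$.

Set $y'=\delta(F-Ly_h)$ and $p'=\delta(z-L^*p_h)$. Then (5.1) and (5.3) are equivalent to

$$\mathcal B((y_h,y'),(w,w'))=(F,w+w'),\qquad\mathcal B((q,q'),(p_h,p'))=(z,q+q')\tag{5.6}$$

for all test pairs. This proves unique solvability and $|||(y_h,y')|||\le C\|F\|$. It also gives

$$(z,\tilde S_hF)=\mathcal B((y_h,y'),(p_h,p'))=(F,\tilde T_hz).$$

The streamline derivative is bounded using (5.5) and $Ly_h=F-\delta^{-1}y'$.

For the last estimate put $\tilde y=y_h+y'$. Coercivity gives $\|\delta^{-1/2}y'\|^2\le C\|F\|\|\tilde y\|$, and inverse inequalities give $\|Ly_h\|\le C\|\delta^{-1}y_h\|$. Therefore

$$\|F\|\le C\big(\|\delta^{-1}y'\|+\|\delta^{-1}\tilde y\|\big)\le C\big(\delta_{\min}^{-1}\|F\|\|\tilde y\|\big)^{1/2}+C\delta_{\min}^{-1}\|\tilde y\|.$$

Young's inequality completes the proof. ∎

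**Theorem 5.2.** *Assume (2.2). For every $\alpha>0$, $\varepsilon>0$ and $h$, problem (5.2) has a unique solution. It is also the unique solution $u_h\in K^h$ of*

$$\tilde y_h=\tilde S_h(f+Bu_h),\quad\tilde p_h=\tilde T_hg'(\tilde y_h),\quad(j'(u_h)+B^*\tilde p_h,v-u_h)\ge0\quad\forall v\in K^h.\tag{5.7}$$

*The state and co-state equations in (5.7) are both strongly consistent. For (1.3) with $B=I$, these statements also hold for $\alpha=0$.*

*Proof.* The functional $J_h$ is continuous and uniformly convex. For (1.3) with $B=I$ and $\alpha=0$, this follows from (5.4). By Lemma 5.1, $J_h'(u_h)=j'(u_h)+B^*\tilde p_h$. Thus (5.7) is the necessary and sufficient optimality condition. If $y,p\in H^2(\Omega)\cap H^1_0(\Omega)$ satisfy $Ly=F$ and $L^*p=z$, then $(y,0)$ and $(p,0)$ satisfy (5.6). ∎

**Remark 5.3.** The corrections are elementwise. They require no additional global unknowns and no further solves of the state or co-state equation. For (1.3),

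$$g(y_h+y')=g(y_h)+(g'(y_h),y')+\tfrac12\|y'\|^2.$$

Without the last term, the Lagrangian of (5.2) is the Galerkin Lagrangian plus a weighted product of the two residuals. This is a stabilized Lagrangian of the kind introduced in [8]. Keeping the last term guarantees convexity for all parameters. Adjoint consistency of multiscale methods is studied in [11]. What we add is unconditional solvability under constraints and the estimates below.

## 6. A priori error estimates

For $v\in H^{k+1}(\Omega)$ put

$$\mathcal E(v)^2=\sum_\tau(\varepsilon+h_\tau)h_\tau^{2k}|v|_{k+1,\tau}^2.$$

**Lemma 6.1.** *Let $y,p\in H^{k+1}(\Omega)\cap H_0^1(\Omega)$, and let $y_h$ solve (5.1) with $F=Ly$. Then*

$$\|y-y_h\|_{SD}+\|y-\tilde S_hF\|\le C\mathcal E(y),\qquad|(L^*p,y-\tilde S_hF)|\le C\mathcal E(y)\mathcal E(p).$$

*The analogous bounds hold for (5.3).*

*Proof.* By (2.2), the interpolation error $\eta=y-I_hy$ satisfies

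$$\|\eta\|_{SD}+\|\delta^{-1/2}\eta\|+\|\delta^{1/2}L\eta\|+\|\delta^{1/2}L^*\eta\|\le C\mathcal E(y).$$

Let $w=y_h-I_hy$ and $e=|||(w,y')|||$. From $y'=\delta L(\eta-w)$ and (5.5) we get $\|\delta^{1/2}b\cdot\nabla w\|\le C(e+\mathcal E(y))$. Consistency and coercivity give

$$ce^2\le\mathcal B((\eta,0),(w,y'))=\varepsilon(\nabla\eta,\nabla w)+(\eta,aw-b\cdot\nabla w)+(L\eta,y')\le C\mathcal E(y)(e+\mathcal E(y)).$$

Hence $\|y-y_h\|_{SD}+\|\delta^{-1/2}y'\|\le C\mathcal E(y)$, which proves the first bound. Using both consistency relations,

$$(L^*p,y-\tilde S_hF)=\mathcal B\big((y-y_h,-y'),(p-I_hp,0)\big).$$

The second bound follows from the Cauchy–Schwarz inequality. ∎

**Theorem 6.2.** *Let $0<\alpha\le1$. Let $(y,p,u)$ solve (2.1) with $y,p\in H^{k+1}(\Omega)$, let $u_h$ solve (5.2), and put $\mu=j'(u)+B^*p$. Then*

$$\alpha\|u-u_h\|^2+\|g'(y)-g'(\tilde y_h)\|^2\le C\Big(\mathcal E(y)^2+\frac{\mathcal E(p)^2}\alpha+\inf_{v\in K^h}\Big\{(\mu,v-u)+\frac{\|v-u\|^2}\alpha\Big\}\Big),\tag{6.1}$$

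$$\|y-y_h\|_{SD}+\|p-p_h\|_{SD}\le C\big(\mathcal E(y)+\mathcal E(p)+\|u-u_h\|\big).\tag{6.2}$$

*Here $C$ depends also on $\|B\|$ and the Lipschitz constants of $g'$ and $j'$. If $K^h=K$, the infimum vanishes and*

$$|g(y)+j(u)-J_h(u_h)|\le C\big(\mathcal E(y)^2+\alpha^{-1}\mathcal E(p)^2\big).\tag{6.3}$$

*If, in addition, $B=I$ and the cost is (1.3), then*

$$(\alpha+\delta_{\min}^2)\|u-u_h\|^2+\|y-\tilde y_h\|^2\le C\Big(\mathcal E(y)^2+\frac{\mathcal E(p)^2}{\alpha+\delta_{\min}^2}\Big).\tag{6.4}$$

*Estimate (6.4) also holds for $\alpha=0$ whenever (2.1) has a solution of the stated regularity.*

*Proof.* Put $z=g'(y)$, $e=u-u_h$, $\zeta=z-g'(\tilde y_h)$ and

$$\eta_y=y-\tilde S_h(f+Bu),\qquad\eta_p=p-\tilde T_hz.$$

Then $y-\tilde y_h=\eta_y+\tilde S_hBe$ and $p-\tilde p_h=\eta_p+\tilde T_h\zeta$.

Let $\mu_h=j'(u_h)+B^*\tilde p_h$. For $v\in K^h$, the two variational inequalities give $(\mu-\mu_h,e)\le(\mu_h,v-u)$. Since $\tilde T_h=\tilde S_h^*$ and $g'$ is $1/\Lambda$-cocoercive [2],

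$$(\tilde T_h\zeta,Be)=(\zeta,y-\tilde y_h-\eta_y)\ge\Lambda^{-1}\|\zeta\|^2-\|\zeta\|\|\eta_y\|.$$

It follows that

$$\alpha\|e\|^2+\Lambda^{-1}\|\zeta\|^2\le\|B^*\eta_p\|\|e\|+\|\zeta\|\|\eta_y\|+(\mu,v-u)+\|\mu-\mu_h\|\|v-u\|.\tag{6.5}$$

Now $\|\mu-\mu_h\|\le C(\|e\|+\|\eta_p\|+\|\zeta\|)$. Young's inequality and Lemma 6.1 give (6.1). Estimate (6.2) follows from Lemma 6.1, the stability bound in (5.4), and $\|\zeta\|\le C(\|\eta_y\|+\|e\|)$.

Let $K^h=K$ and $J=g(y)+j(u)$. Minimality of $u_h$ gives

$$J_h(u_h)\le J_h(u)\le J-(z,\eta_y)+\tfrac\Lambda2\|\eta_y\|^2.$$

Convexity and $(\mu,e)\le0$ give

$$J_h(u_h)-J\ge-(z,\eta_y)-(\mu,e)+(\eta_p,Be)+\tfrac\alpha2\|e\|^2\ge-(z,\eta_y)-\frac{\|B^*\eta_p\|^2}{2\alpha}.$$

By Lemma 6.1, $|(z,\eta_y)|\le C\mathcal E(y)\mathcal E(p)$. This proves (6.3).

Finally, for (1.3) and $B=I$ we have $\zeta=\eta_y+\tilde S_he$. By (5.4), $\delta_{\min}\|e\|\le C(\|\zeta\|+\|\eta_y\|)$. Combining this with (6.5) for $v=u$ proves (6.4). ∎

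**Remark 6.3.** For fixed $\alpha$, $\varepsilon\le h$ and $K^h=K$, the control has order $k+\frac12$ and the optimal value has order $2k+1$. For $K=\{u\ge0\}$ and piecewise constant controls on a mesh of size $h_U$, take $v$ in (6.1) to be the elementwise mean of $u$. If $u,\mu\in H^1(\Omega_U)$, the infimum is $O(h_U^2)$. For $k=1$ this gives the order $h_U+h^{3/2}+h\varepsilon^{1/2}$ of [18], with no condition linking $h$ and $\alpha$.

## 7. Discussions

For linear elements and constant convection with $\varepsilon\le ch$, the optimize-then-discretize scheme is uniquely solvable for all uniformly convex costs exactly when $\alpha$ is at least of order $h$. The obstruction also occurs for the standard tracking functional with a sign constraint, and near a no-slip wall it occurs at fixed $\alpha$. The corrected scheme of Section 5 removes it while keeping strong consistency.

Our counterexamples use mesh dependent data. They disprove well-posedness, but they do not show that the scheme is inaccurate for every fixed smooth problem below the threshold. As in [6, 18], the error estimates involve Sobolev norms of the solution, which grow in the presence of layers. We have not determined the threshold for $k\ge2$. For the functional (1.3) alone, it also remains open on general meshes and in the range $h^2\ll\varepsilon\le h$.
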